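\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,vlined,ruled]{algorithm2e}
\usepackage{hyperref}

\newcommand{\cO}{\mathcal{O}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\hull}{\operatorname{hull}}
\newcommand{\Strong}{$\mathcal{G}$-\textsc{Strong-Rec}}
\newcommand{\Weak}{$\mathcal{G}$-\textsc{Weak-Rec}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title{Graph Reconstruction in the Congested Clique\\ within an Additive Constant of the Optimum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the congested clique, each of $n$ nodes knows its own neighborhood in a graph $G$ and can send a message to every other node in each round. Fix a set of labeled graphs $\cG$, let $\cG_n$ be its $n$-node members, and put $\lambda=\log_2|\cG_n|/n$. In the strong reconstruction problem, all nodes must learn $G$ if $G\in\cG$ and must reject otherwise. This takes at least $\lambda-2$ bits per link in total, whatever the number of rounds. Montealegre, Perez-Salazar, Rapaport and Todinca achieved $\cO(\lambda+\log n)$ bits per link, in two randomized or three deterministic rounds.

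We reduce the total to $\lambda+\cO(1)$ bits per link, with the same numbers of rounds. Messages may have different lengths in different rounds and, as in their work, local computation is unrestricted. This determines the cost of reconstruction for every $\cG$ up to an absolute additive constant. The randomized algorithm uses private coins and has two-sided error $2^{-\Omega(n)}$.

We then show that two deterministic rounds are weaker. In the worst case over classes with $|\cG_n|\le 2^{\ell}$, where $n\le \ell\le\binom n2$, they require $\Theta((\ell^2/n)^{1/3})$ bits per link. If $G\in\cG$ is promised and $n\ll\ell\ll n^2$, the worst case is $(2+o(1))\ell/n$. The first of these bounds answers a question of Montealegre et al.\ in the negative. We also give a negative answer to their question on reconstructing every hereditary class in one round.
\end{abstract}

\section{Introduction}

The \emph{congested clique}~\cite{lotker} is a model of distributed computing in which bandwidth is the only scarce resource. It has $n$ nodes, named $1,\dots,n$, with a link between every two of them. The input is a graph $G$ on $[n]=\{1,\dots,n\}$, of which node $i$ sees only the $i$-th row of the adjacency matrix. Computation proceeds in synchronous rounds, and local work is free.

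An $R$-round algorithm has \emph{bandwidths} $(b_1,\dots,b_R)$ if in round $r$ each node sends a message of $b_r$ bits to each other node. Different recipients may get different messages. The \emph{bandwidth} of the algorithm is $\max_r b_r$. Its \emph{cost} is $b_1+\dots+b_R$, the number of bits that cross a link in one direction. When all $b_r$ equal $b$, this is the cost $Rb$ used in~\cite{MPRT}. A randomized algorithm may use \emph{private} or \emph{public} coins. It has \emph{error} $\varepsilon$ if, on every admissible input, all nodes give the right output with probability at least $1-\varepsilon$.

Let $\cG$ be a set of labeled graphs, known to all nodes, and let $\cG_n$ consist of its members with vertex set $[n]$. Montealegre, Perez-Salazar, Rapaport and Todinca~\cite{MPRT} studied the following two problems.

\begin{center}
\fbox{\begin{minipage}{0.9\textwidth}
\Strong\\
\emph{Input:} any graph $G$ on $[n]$.\\
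\emph{Output of every node:} $G$ if $G\in\cG_n$, and \textsf{reject} if $G\notin\cG_n$.
\end{minipage}}

\medskip
\fbox{\begin{minipage}{0.9\textwidth}
\Weak\\
\emph{Input:} a graph $G\in\cG_n$.\\
\emph{Output of every node:} $G$.
\end{minipage}}
\end{center}

A node that knows $G$ can compute anything about it, so an algorithm for these problems solves every graph problem restricted to $\cG$. Throughout, logarithms are binary, $\cG_n$ is nonempty, and
\[
L=\log|\cG_n|,\qquad \lambda=L/n .
\]
The following counting bound is the one from~\cite{MPRT}, with the constants kept. Take a public-coin algorithm for \Weak{} with error at most $1/2$ and cost $c$. For some outcome of the coins, node~$1$ is right on at least half of $\cG_n$. It sees only $(n-1)(c+1)$ bits, so $(n-1)(c+1)\ge L-1$. Hence, for $n\ge2$,
\begin{equation}\label{eq:lower}
c\ \ge\ \lambda-2 .
\end{equation}

The main theorem of~\cite{MPRT} (Theorem~2 there) gives three algorithms of bandwidth $\cO(\lambda+\log n)$. They solve \Weak{} in two deterministic rounds, and \Strong{} in three deterministic rounds or two private-coin rounds. With the parameters chosen there, each has cost $4\lambda+\Theta(\log n)$. We show that, up to an additive constant, \eqref{eq:lower} is the true cost for every $\cG$.

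\subsection{Our Results}

In Section~\ref{sec:main} we prove our main result, Theorem~\ref{thm:main}. For every $\cG$, and every $n$ larger than an absolute constant, \Strong{} can be solved
\begin{itemize}
\item in two rounds with private coins, with error $2^{-n/3}$ and cost $\lceil\lambda\rceil+20$;
\item in three deterministic rounds, with cost $\lceil\lambda\rceil+21$.
\end{itemize}
By~\eqref{eq:lower}, further rounds and public coins can save only a constant number of bits per link. For example, the optimal cost is $\log n+\cO(1)$ for trees and $n/4+\cO(1)$ for bipartite graphs, and it is constant whenever $|\cG_n|=2^{\cO(n)}$. If the same bandwidth $b$ is imposed on all rounds, the optimal number of rounds is $\lambda/b+\cO(1)$ (Corollary~\ref{cor:rounds}). Both algorithms rest on one lemma: after two deterministic rounds of cost $\lambda+\cO(1)$, only $n^{\cO(\log n)}$ candidates remain.

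In Section~\ref{sec:det} we turn to two deterministic rounds. It was asked in~\cite[Section~6]{MPRT} whether they always suffice for \Strong{} with bandwidth $\cO(\lambda+\log n)$. They do not. We give an algorithm of cost $\cO(1+(L^2/n)^{1/3})$, and classes, closed under isomorphism, that require this much. In particular, some class of size at most $2^{n}$ needs bandwidth $\Omega(n^{1/3})$ in two deterministic rounds, and only constant bandwidth in three. For \Weak{} we obtain cost $2\lambda+\cO(1)$ and show that the factor $2$ cannot be lowered in general. Table~\ref{tab} gives the ranges in which these bounds are tight.

The randomized algorithm of~\cite{MPRT} never errs on members of $\cG$, whereas that of Theorem~\ref{thm:main} may reject a member with exponentially small probability. We can keep the stronger guarantee at cost $2\lambda+\cO(1)$, and here too the factor $2$ is needed for some classes (Remark~\ref{rem:onesided}).

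\begin{table}[ht]
\centering\small
\begin{tabular}{lllll}
\hline
Problem & Rounds & Cost in \cite{MPRT} & Cost here & Matching lower bound\\
\hline
strong & 2, private coins & $\cO(\lambda+\log n)$ & $\lambda+\cO(1)$ & every $\cG$\\
strong & 3, deterministic & $\cO(\lambda+\log n)$ & $\lambda+\cO(1)$ & every $\cG$\\
weak & 2, deterministic & $\cO(\lambda+\log n)$ & $2\lambda+\cO(1)$ & worst $\cG$, $n\ll L\ll n^2$\\
strong & 2, deterministic & $\cO(\sqrt{L\log n}+\log n)$ & $\cO(1+(L^2/n)^{1/3})$ & worst $\cG$, $L\ge n$\\
\hline
\end{tabular}
\caption{The lower bounds match up to an additive constant in the first two rows, up to a factor $1+o(1)$ in the third, and up to a constant factor in the fourth.}\label{tab}
\end{table}

In Section~\ref{sec:one} we answer the other specific question of~\cite[Section~6]{MPRT}, which asks whether every hereditary class can be reconstructed in one round with bandwidth $\cO(\lambda)$. For each $\varepsilon\in(0,1/2)$ we construct a hereditary class such that, for infinitely many $n$, we have $\lambda=\cO(\log n)$ and one round requires bandwidth $\Omega(n^{1/2-\varepsilon})$.

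\subsection{Related Work}

Reconstruction was first studied for particular classes. Becker et al.~\cite{becker} treated graphs of bounded degeneracy, and Drucker, Kuhn and Oshman~\cite{DKO} treated graphs that exclude a fixed subgraph. To our knowledge, the bounds of~\cite{MPRT} are the best known for arbitrary classes. They are the ones used in the recent work of Cifuentes-N\'u\~nez, Montealegre and Rapaport~\cite{CMR} on Byzantine nodes.

We take the overall plan from~\cite{MPRT}: every node encodes its row and sends one symbol to each node, and then every node broadcasts a hash of what it received. If two graphs are separated only through the minimum distance of a code with symbols of constant size, a constant fraction of the nodes may fail to tell them apart. This loses a constant factor in the second round. We avoid the loss by adding one random hash bit per link in the first round, and by analyzing collisions among many graphs at once.

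Several other ingredients are standard. The second round is random binning, as in Slepian--Wolf coding~\cite{SW}. Exposing graphs one at a time through their new rows resembles the peeling arguments for tabulation hashing~\cite{PT}. Hashing into small buckets and then separating each bucket is the two-level idea of Fredman, Koml\'os and Szemer\'edi~\cite{FKS}. Identifying a codeword in a short list from a few random coordinates is common in list decoding; see, for example,~\cite{KRSW}. Our fingerprints use the small-bias construction of Alon, Goldreich, H\aa stad and Peralta~\cite{AGHP}.

Lower bounds for the congested clique that count algorithms appear in~\cite{DKO,KS} and, for one-round recognition, in~\cite[Theorem~5]{MPRT}. Padding a small graph with isolated nodes is used in~\cite[Theorem~4]{MPRT} against broadcast algorithms. Our two-round lower bounds combine the two ideas, using the fact that on padded inputs there are few possible second rounds. A factor $2$ between two and three messages is also known in two-party interactive communication, from work of Orlitsky~\cite{Orlitsky}.

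\section{Preliminaries}\label{sec:prelim}

In the upper bounds, ``$n$ large'' means that $n$ exceeds an absolute constant that does not depend on $\cG$. We assume this from now on. Smaller $n$ are handled at constant cost by the \emph{trivial algorithm}, in which node $i$ broadcasts its adjacencies to $i+1,\dots,i+\lfloor n/2\rfloor$ (modulo $n$), so that every node learns the input. Whenever we prove that a finite object exists, the nodes agree on the lexicographically first one, without communication.

\subsection{Some Graph Terminology}

Graphs are simple and, unless stated otherwise, have vertex set $[n]$. A \emph{class} is a set of graphs closed under isomorphism. It is \emph{hereditary} if it is also closed under taking induced subgraphs. We write $x_i(G)\in\{0,1\}^n$ for row $i$ of the adjacency matrix of $G$. Given a nonempty set $S$ of graphs, row $i$ of $G$ is \emph{new} for $S$ if $x_i(G)\ne x_i(H)$ for all $H\in S$.

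\begin{lemma}\label{lem:count}
Let $|S|=t$ and $k\ge0$. At most $(t+1)^n2^{k^2/2}$ graphs have at most $k$ new rows for $S$.
\end{lemma}

\begin{proof}
For each $i$, either name a member of $S$ that has the same row $i$, or declare the row new. By symmetry of the adjacency matrix, this determines every adjacency except those between two vertices whose rows are new. There are at most $k^2/2$ such pairs.
\end{proof}

\subsection{Error Correcting Codes}

Let $\Sigma=\{0,1\}^8$. We fix a map $C:\{0,1\}^n\to\Sigma^n$ such that $C(x)$ and $C(x')$ differ in more than $3n/4$ positions whenever $x\ne x'$. It exists by Gilbert's greedy argument: $\Sigma^n$ has $2^{8n}$ words, and a Hamming ball of radius $3n/4$ contains at most $2^n\cdot2^{6n}$ of them. The $j$-th \emph{coded column} of $G$ is
\[
c_j(G)=\big(C(x_1(G))_j,\dots,C(x_n(G))_j\big)\in\{0,1\}^{8n}.
\]
In one round of bandwidth $8$, every node $j$ can learn $c_j(G)$. Two distinct graphs differ in some row, and therefore in more than $3n/4$ coded columns. Coded column $j$ of $G$ is \emph{new} for $S$ if $c_j(G)\ne c_j(H)$ for all $H\in S$.

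\subsection{Fingerprints}

We need a fingerprint that takes one bit from each node and uses only $n$ random bits in all. The construction is that of~\cite{AGHP}, applied to the coded columns.

\begin{lemma}\label{lem:fp}
There are maps $f_\rho$ from graphs to $\{0,1\}^n$, indexed by $\rho\in\{0,1\}^n$, such that the $j$-th bit of $f_\rho(G)$ depends only on $\rho$ and $c_j(G)$, and such that for all $G\ne H$ and uniform $\rho$,
\[
\Pr[f_\rho(G)=f_\rho(H)]\le2^{-2n/5}.
\]
\end{lemma}

\begin{proof}
Let $\mu=\lfloor n/2\rfloor$. Identify the field $\mathbb F_{2^\mu}$ with the vector space $\mathbb F_2^\mu$, and read two independent elements $\alpha,\beta$ from $\rho$. Index the bits of $c_j(G)$ by $0,\dots,8n-1$ and set
\[
P_j^G(X)=\sum_{p=0}^{8n-1}c_j(G)_p\,X^{8n(j-1)+p},\qquad
f_\rho(G)_j=\langle\beta,P_j^G(\alpha)\rangle\in\mathbb F_2 .
\]
Let $D=\{j:c_j(G)\ne c_j(H)\}$, so $|D|>3n/4$. For $I\subseteq D$ put $P_I=\sum_{j\in I}(P_j^G-P_j^H)$. The summands are nonzero and use disjoint sets of monomials. So for $I\ne\emptyset$ the polynomial $P_I$ is nonzero, of degree less than $8n^2$. Therefore
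\begin{align*}
\Pr[f_\rho(G)=f_\rho(H)]
&=2^{-|D|}\sum_{I\subseteq D}\mathbb E\big[(-1)^{\langle\beta,P_I(\alpha)\rangle}\big]
=2^{-|D|}\sum_{I\subseteq D}\Pr[P_I(\alpha)=0]\\
&\le2^{-3n/4}+8n^22^{-\mu}\le 2^{-2n/5}.\qedhere
\end{align*}
\end{proof}

\section{Reconstructing Arbitrary Graph Classes at Cost $\lambda+\cO(1)$}\label{sec:main}

We first describe a two-round procedure that gives all nodes a \emph{signature} of the input. We then show that, for a suitable signature of $L+\cO(n)$ bits, the members of $\cG_n$ that share any one value lie in a small set, which we call a \emph{hull}. Hulls are defined so that the nodes can test membership in them with two bits each.

\subsection{Signatures}

\begin{definition}
Let $b\ge1$ be an integer. Given functions $h_{ij}:\{0,1\}^n\to\{0,1\}$ and $g_j:\{0,1\}^{9n}\to\{0,1\}^b$ for $i,j\in[n]$, the \emph{view} of node $j$ is
\[
v_j(G)=\big(c_j(G),\,h_{1j}(x_1(G)),\dots,h_{nj}(x_n(G))\big)\in\{0,1\}^{9n}.
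\]
The map $\sigma(G)=\big(g_1(v_1(G)),\dots,g_n(v_n(G))\big)$ is a \emph{signature of width $b$}. In a \emph{random} signature, all values of all the functions $h_{ij}$ and $g_j$ are independent and uniform.
\end{definition}

All nodes can learn $\sigma(G)$ with bandwidths $(9,b)$. In the first round, node $i$ sends $C(x_i(G))_j$ and $h_{ij}(x_i(G))$ to node $j$. In the second, node $j$ broadcasts $g_j(v_j(G))$. Random signatures occur only in existence proofs; the algorithms use fixed ones.

\begin{lemma}\label{lem:collision}
Let $\sigma$ be a random signature of width $b$. Let $S$ be a fixed set of $t$ graphs, let $G_0\in S$, and let $G$ have $k$ new rows and $s$ new coded columns for $S$. Conditioned on any possible outcome of the views and signatures of the members of $S$,
\[
\Pr[\sigma(G)=\sigma(G_0)]\le\min\big\{(t2^{-k}+2^{-b})^n,\ 2^{-bs}\big\}.
\]
\end{lemma}

\begin{proof}
The conditioning fixes the values $h_{ij}(x_i(H))$ and $g_j(v_j(H))$ for $H\in S$. All other values remain independent and uniform. The event $E_j$ that $g_j(v_j(G))=g_j(v_j(G_0))$ involves only $g_j,h_{1j},\dots,h_{nj}$, so $E_1,\dots,E_n$ are conditionally independent.

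Each new row of $G$ contributes an unexposed uniform bit to $v_j(G)$. Thus $v_j(G)$ lies in $\{v_j(H):H\in S\}$ with probability at most $t2^{-k}$, and with probability $0$ if coded column $j$ is new. If it lies outside this set, then $g_j(v_j(G))$ is uniform. Hence $\Pr[E_j]\le t2^{-k}+2^{-b}$ for all $j$, and $\Pr[E_j]=2^{-b}$ for the $s$ new coded columns.
\end{proof}

\subsection{Hulls}

Put $\kappa=6\log n$.

\begin{definition}
For a nonempty set $S$ of graphs, $\hull(S)$ is the set of all graphs on $[n]$ that have fewer than $\kappa$ new rows and at most $n/2$ new coded columns for $S$.
\end{definition}

Clearly $S\subseteq\hull(S)$. The condition on rows alone allows graphs that mix the rows of $S$ in exponentially many ways. The condition on coded columns excludes almost all of them.

\begin{lemma}\label{lem:hull}
If $1\le|S|\le n$, then $|\hull(S)|\le n^{\cO(\log n)}$, with an absolute implied constant. In particular, $|\hull(S)|\le2^{n/15}$ for $n$ large.
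\end{lemma}

\begin{proof}
Let $R_i=\{x_i(H):H\in S\}$ and $q=\lceil3\log n\rceil$. Call a sequence $J\in[n]^q$ \emph{separating} if, for every $i$ and all distinct $x,x'\in R_i$, the words $C(x)$ and $C(x')$ differ at some position in $J$. There are fewer than $n^3$ such triples $(i,x,x')$.

Let $G\in\hull(S)$, and let $Z$ be the set of indices of its coded columns that are not new. Then $|Z|\ge n/2$, so two distinct codewords agree on less than half of $Z$. A uniform $J\in Z^q$ therefore fails to be separating with probability less than $n^32^{-q}\le1$. Fix a separating $J\in Z^q$, and describe $G$ by
\begin{itemize}
\item the sequence $J$ and, for each $j$ in $J$, a member $H\in S$ with $c_j(H)=c_j(G)$;
\item the set $U$ of indices of the new rows of $G$, and the induced subgraph $G[U]$.
\end{itemize}
This description determines $G$. Indeed, for $i\notin U$ we know that $x_i(G)\in R_i$, and we know $C(x_i(G))_j$ for all $j$ in $J$. As $J$ is separating, this gives $x_i(G)$. The remaining adjacencies are those of $G[U]$. The number of descriptions is at most $n^{2q}(n+1)^\kappa2^{\kappa^2/2}=n^{\cO(\log n)}$.
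\end{proof}

\subsection{Optimal Reconstruction}

\begin{lemma}\label{lem:main}
For every $\cG$ there is a signature $\sigma$ of width $b=\lceil\lambda\rceil+9$ with the following property. For each $w\in\sigma(\cG_n)$ there is a set $S_w$ of at most $n$ graphs such that
\[
\{H\in\cG_n:\sigma(H)=w\}\subseteq\hull(S_w).
\]
\end{lemma}

\begin{proof}
Let $T=\lceil\lambda\rceil+1$. Since $\lambda\le(n-1)/2$, we have $T\le n$. Fix a set $S$ of $t$ graphs, $1\le t\le T$, and let $p_S(G)$ be the upper bound of Lemma~\ref{lem:collision}. We claim that
\begin{equation}\label{eq:sum}
\sum_{G\in\cG_n\setminus\hull(S)}p_S(G)\le2^{-n}.
\end{equation}
Let $k$ and $s$ be the numbers of new rows and new coded columns of $G$. Every $G\notin\hull(S)$ falls in at least one of three cases.

\smallskip
\emph{Case 1: $k\ge b+\log t$.} Here $p_S(G)\le(2\cdot2^{-b})^n$. There are $2^L$ graphs in $\cG_n$, so this case contributes at most $2^{L+n-bn}\le2^{-2n}$.

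\smallskip
\emph{Case 2: $\kappa\le k<b+\log t$.} Here $p_S(G)\le(2t2^{-k})^n$. By Lemma~\ref{lem:count} and $k\le n$, each value of $k$ contributes at most
\[
(t+1)^n2^{kn/2}(2t2^{-k})^n=\big(2t(t+1)2^{-k/2}\big)^n\le(4n^2\cdot n^{-3})^n .
\]
The total is at most $n(4/n)^n\le2^{-2n}$.

\smallskip
\emph{Case 3: $k<\kappa$ and $s>n/2$.} Here $p_S(G)\le2^{-bn/2}$. Every integer $a\ge0$ satisfies $(a+2)^2\le2^{a+3}$. Taking $a=\lceil\lambda\rceil$ gives $t+1\le2^{b/2-3}$. By Lemma~\ref{lem:count}, this case contributes at most
\[
(t+1)^n2^{\kappa^2/2}2^{-bn/2}\le2^{\kappa^2/2-3n}\le2^{-2n}.
\]
Adding the three cases proves~\eqref{eq:sum}.

\smallskip
Call a sequence $(G_0,\dots,G_r)$ of members of $\cG_n$ \emph{free} if $G_t\notin\hull(\{G_0,\dots,G_{t-1}\})$ for $t=1,\dots,r$. Its terms are then distinct. Freeness does not depend on the signature. Let $\sigma$ be a random signature of width $b$. By Lemma~\ref{lem:collision}, applied successively, $\sigma$ is constant on a given free sequence $(G_0,\dots,G_T)$ with probability at most
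\[
\prod_{t=1}^{T}p_{\{G_0,\dots,G_{t-1}\}}(G_t).
\]
Sum this over $G_T$, then over $G_{T-1}$, and so on down to $G_1$, using~\eqref{eq:sum} each time, and finally over $G_0$. The expected number of free sequences with $T+1$ terms on which $\sigma$ is constant is at most $2^L2^{-nT}<1$. Fix a signature $\sigma$ for which there is none.

For $w\in\sigma(\cG_n)$, take a longest free sequence of members of $\cG_n$ with signature $w$, and let $S_w$ be its set of terms. Prefixes of free sequences are free, so $1\le|S_w|\le T\le n$. The sequence cannot be extended, so every member of $\cG_n$ with signature $w$ lies in $\hull(S_w)$.
\end{proof}

\begin{theorem}\label{thm:main}
For every set of graphs $\cG$ and $n$ large, \Strong{} is solved by
\begin{itemize}
\item[1)] a two-round private-coin algorithm with bandwidths $(10,\lceil\lambda\rceil+10)$ and error at most $2^{-n/3}$;
\item[2)] a three-round deterministic algorithm with bandwidths $(9,\lceil\lambda\rceil+9,3)$.
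\end{itemize}
\end{theorem}

\begin{proof}
The nodes agree on the signature $\sigma$ and the sets $S_w$ of Lemma~\ref{lem:main}.

\smallskip
1) We use Algorithm~\ref{alg:rand}. In the first round each node also broadcasts one private random bit. These bits form a uniform string $\rho\in\{0,1\}^n$ known to everyone. In the second round node $j$ also broadcasts $f_\rho(G)_j$. If exactly one $H\in\cG_n$ satisfies $\sigma(H)=\sigma(G)$ and $f_\rho(H)=f_\rho(G)$, the nodes output $H$. Otherwise they reject.

Whether or not $G\in\cG_n$, the output can be wrong only if some $H\in\cG_n\setminus\{G\}$ has the same signature and fingerprint as $G$. The set of members of $\cG_n$ with signature $\sigma(G)$ does not depend on $\rho$. By Lemmas~\ref{lem:hull} and~\ref{lem:main}, it has at most $2^{n/15}$ elements. By Lemma~\ref{lem:fp}, the error is at most $2^{n/15-2n/5}=2^{-n/3}$.

\smallskip
2) We use Algorithm~\ref{alg:det}. For each $w\in\sigma(\cG_n)$, a random $f_\rho$ fails to be injective on $\hull(S_w)$ with probability at most $2^{2n/15-2n/5}<1$. So the nodes can agree on a string $\rho(w)$ for which it is injective.

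After two rounds all nodes know $w=\sigma(G)$. If $w\notin\sigma(\cG_n)$, they correctly reject. Otherwise node $j$, which knows $x_j(G)$ and $c_j(G)$, broadcasts three bits: whether its row is new for $S_w$, whether its coded column is new for $S_w$, and $f_{\rho(w)}(G)_j$. The first two bits tell everyone whether $G\in\hull(S_w)$. If not, then $G\notin\cG_n$ by Lemma~\ref{lem:main}, and the nodes reject. If so, the fingerprint identifies $G$, and each node checks locally whether $G\in\cG_n$.
\end{proof}

\begin{algorithm}[htb]
\caption{Two rounds with private coins, at node $j$}\label{alg:rand}
Flip a coin $\rho_j$. Send $C(x_j(G))_i$, $h_{ji}(x_j(G))$ and $\rho_j$ to each node $i$\;
Assemble $v_j(G)$ and $\rho$. Broadcast $g_j(v_j(G))$ and $f_\rho(G)_j$\;
If exactly one $H\in\cG_n$ matches $\sigma(G)$ and $f_\rho(G)$, output it; otherwise \textsf{reject}\;
\end{algorithm}

\begin{algorithm}[htb]
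\caption{Three deterministic rounds, at node $j$}\label{alg:det}
Send $C(x_j(G))_i$ and $h_{ji}(x_j(G))$ to each node $i$\;
Broadcast $g_j(v_j(G))$ and assemble $w=\sigma(G)$. If $w\notin\sigma(\cG_n)$, \textsf{reject}\;
Broadcast whether $x_j(G)$ is new for $S_w$, whether $c_j(G)$ is new for $S_w$, and $f_{\rho(w)}(G)_j$\;
If at least $\kappa$ rows or more than $n/2$ coded columns are new, \textsf{reject}\;
Find the graph in $\hull(S_w)$ with the received fingerprint. Output it if it is in $\cG_n$; otherwise \textsf{reject}\;
\end{algorithm}

\begin{corollary}\label{cor:rounds}
Suppose that every round has the same bandwidth $b\ge1$. For every $\cG$ and $n$ large, \Strong{} can be solved deterministically in at most $(\lambda+22)/b+3$ rounds. Even \Weak{}, with public coins and error $1/2$, needs at least $(\lambda-2)/b$ rounds.
\end{corollary}

\begin{proof}
Cut each message of Algorithm~\ref{alg:det} into pieces of $b$ bits. The lower bound is~\eqref{eq:lower}.
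\end{proof}

\section{Reconstructing Deterministically in Two Rounds}\label{sec:det}

Theorem~\ref{thm:main} uses either coins or a third round. We now determine what can be done with neither.

\begin{theorem}\label{thm:two}
For every set of graphs $\cG$ and $n$ large, the following hold.
\begin{itemize}
\item[1)] \Weak{} has a two-round deterministic algorithm with bandwidths $(9,\lceil2\lambda\rceil+4)$.
\item[2)] \Strong{} has a two-round deterministic algorithm with bandwidths $(a+11,\,6a+7)$, where $a=\max\{1,\lceil(L^2/n)^{1/3}\rceil\}$.
\end{itemize}
\end{theorem}

\begin{proof}
1) Let $b=\lceil2\lambda\rceil+4$. If $b>n/2$, run the trivial algorithm in the second round. Otherwise it is enough to find a signature of width $b$ that is injective on $\cG_n$. Take a random one, and apply Lemma~\ref{lem:collision} with $S=\{H\}$ to each ordered pair of distinct graphs $H,G\in\cG_n$.

A pair that differs in at least $b$ rows collides with probability at most $(2\cdot2^{-b})^n$, and there are at most $2^{2L}$ pairs. By Lemma~\ref{lem:count}, at most $2^{L+n+b^2/2}\le2^{L+n+bn/4}$ pairs differ in fewer than $b$ rows. Each of these differs in more than $3n/4$ coded columns, so it collides with probability at most $2^{-3bn/4}$. The expected number of collisions is at most
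\[
2^{2L+n-bn}+2^{L+n-bn/2}\le2^{-3n}+2^{-n}<1 .
\]

2) We design a test which guarantees that the input is close to $\cG_n$. In parallel, we run part~1 for the set of all graphs close to $\cG_n$. Let $\Delta(G)$ be the least number of rows in which $G$ differs from a member of $\cG_n$. Put $K=2L/a$ and $\cG'_n=\{G:\Delta(G)\le K\}$.

Given functions $u_{ij}:\{0,1\}^n\to\{0,1\}^{a+2}$, say that node $j$ \emph{approves} $G$ if some $H\in\cG_n$ satisfies $u_{ij}(x_i(H))=u_{ij}(x_i(G))$ for all $i$. The graph $H$ may depend on $j$. Every node approves every member of $\cG_n$.

Choose the $u_{ij}$ independently and uniformly at random. If $\Delta(G)=k$, each node approves $G$ with probability at most $2^{L-(a+2)k}$, independently of the others. By Lemma~\ref{lem:count}, at most $2^{L+n+kn/2}$ graphs have $\Delta(G)=k$. If $k>K$, then $k\ge1$ and $ak>2L$. The expected number of these graphs that all nodes approve is then at most
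\[
2^{L+n+kn/2+nL-(a+2)kn}\le2^{n(2L-ak)+n-3kn/2}\le2^{-kn/2}.
\]
The sum over $k\ge1$ is less than $1$. So we can fix the $u_{ij}$ in such a way that every graph approved by all nodes lies in $\cG'_n$.

From $a^3\ge L^2/n$ and $L\le n^2$ we get $K^2/2\le2na$ and $L\le na$. Lemma~\ref{lem:count} now gives
\[
\log|\cG'_n|\le L+n+K^2/2\le(3a+1)n .
\]
The nodes run the algorithm of part~1 for $\cG'_n$, with bandwidths at most $(9,6a+6)$. In addition, node $i$ sends $u_{ij}(x_i(G))$ to node $j$ in the first round, and node $j$ broadcasts in the second round whether it approves. If some node does not approve, then $G\notin\cG_n$ and all reject. Otherwise $G\in\cG'_n$, so all nodes learn $G$ and can check whether $G\in\cG_n$.
\end{proof}

\subsection{Tightness of our Algorithms}

Our hard inputs have all their edges inside a small set of $d$ nodes. On such inputs a node holds only $\cO(db)$ variable bits after the first round. Hence there are few distinct two-round algorithms, and one small random set of graphs defeats all of them.

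\begin{lemma}\label{lem:hard}
Let $b$ be an integer with $1\le b\le n/25$, and let $d=\lceil4\sqrt{nb}\,\rceil$. Let $\cX$ be the set of graphs on $[n]$ all of whose edges lie inside $[d]$.
\begin{itemize}
\item[1)] There is $\cT\subseteq\cX$ with $\log|\cT|\le3db$ such that, whenever $\cT\subseteq\cG_n$, no two-round deterministic algorithm of bandwidth at most $b$ solves \Strong{} on $n$ nodes.
\item[2)] There is $\cT\subseteq\cX$ with $\log|\cT|\le\lceil nb/2\rceil+3db$ for which the same holds for \Weak.
\end{itemize}
\end{lemma}

\begin{proof}
We have $d\le5\sqrt{nb}\le n$ and $N:=|\cX|=2^{\binom d2}\ge2^{d^2/4}\ge2^{4nb}$. Consider a two-round deterministic algorithm on inputs from $\cX$, with all messages padded to $b$ bits. The first-round messages of the nodes outside $[d]$ do not depend on the input. So the output of node~$1$ is determined by its \emph{transcript} $\tau(G)$, which consists of the first $d$ bits of its row, the first-round messages it gets from $[d]$, and all the second-round messages it gets. The transcript takes at most $M=2^m$ values, where $m=d+db+nb\le3nb$. In particular $N\ge2M$.

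We count the maps $\tau$ on $\cX$ that arise from algorithms. The first-round messages sent by the nodes of $[d]$ are specified by $dn$ tables of $b2^d$ bits each. The second-round message from a node to node~$1$ is a function of at most $d+db$ variable bits. So these messages are specified by $n$ tables of $b2^{d+db}$ bits each. Together the tables determine $\tau$. Their total size is at most $2nb\cdot2^{2db}$ bits, and $2nb\le d^2/8<2^{db}$. Hence there are fewer than $2^Q$ maps $\tau$, where $Q=2^{3db}$.

\smallskip
1) Call $G\in\cX$ \emph{identified} by $\tau$ if no other member of $\cX$ has the same transcript. An algorithm for \Strong{} must identify every $G\in\cG_n\cap\cX$, because node~$1$ outputs $G$ on input $G$ and on no other input. But any one map $\tau$ identifies at most $M\le N/2$ graphs. Draw $Q$ members of $\cX$ independently and uniformly, and let $\cT$ be the resulting set. A fixed $\tau$ identifies all of them with probability at most $2^{-Q}$. By the union bound, there is an outcome $\cT$ for which no $\tau$ does.

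\smallskip
2) An algorithm for \Weak{} must have $\tau$ injective on $\cG_n\cap\cX$. Let $K=2^{\lceil nb/2\rceil+3db}\le N$, and let $\cT$ be a uniform $K$-element subset of $\cX$. Fix $\tau$. If $K>M$, it is never injective on $\cT$. Otherwise let $a_1,\dots,a_M\ge0$ be the sizes of its fibers. The number of $K$-sets on which $\tau$ is injective is the $K$-th elementary symmetric polynomial in the $a_i$. By Maclaurin's inequality, this is at most $\binom MK(N/M)^K$. So $\tau$ is injective on $\cT$ with probability at most
\[
\frac{\binom MK(N/M)^K}{\binom NK}
=\prod_{i=0}^{K-1}\frac{1-i/M}{1-i/N}
\le\prod_{i=0}^{K-1}\Big(1-\frac i{2M}\Big)
\le\exp\Big(-\frac{K(K-1)}{4M}\Big),
\]
where we used $N\ge2M$ and $1-z\le(1-z/2)^2$. Finally,
\[
\frac{K(K-1)}{4M}\ge\frac{K^2}{8M}\ge2^{5db-d-3}\ge Q .
\]
The probability is thus at most $e^{-Q}$, and the union bound applies again.
\end{proof}

\begin{theorem}\label{thm:lower}
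Let $\ell=\ell(n)$ satisfy $n\le\ell\le\binom n2$ for all sufficiently large $n$.
\begin{itemize}
\item[1)] There is a class $\cG$ such that, for all sufficiently large $n$, we have $|\cG_n|\le2^\ell$ and every two-round deterministic algorithm for \Strong{} has bandwidth greater than $\frac1{16}(\ell^2/n)^{1/3}$.
\item[2)] Suppose also that $\ell=o(n^2)$, and let $0<\varepsilon<1$. There is a class $\cG$ such that, for all sufficiently large $n$, we have $|\cG_n|\le2^\ell$ and every two-round deterministic algorithm for \Weak{} has bandwidth greater than $(2-\varepsilon)\ell/n$.
\end{itemize}
\end{theorem}

\begin{proof}
In each part, let $b$ be the integer part of the claimed bound. Let $\cG_n$ be the closure under isomorphism of the set $\cT$ from the corresponding part of Lemma~\ref{lem:hard}. A member of $\cX$ has at most $n^d$ isomorphic copies on $[n]$, so $\log|\cG_n|\le\log|\cT|+d\log n$. It remains to check that $1\le b\le n/25$ and that this quantity is at most $\ell$.

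1) From $\ell\le n^2/2$ we get $b\le n/(16\cdot4^{1/3})\le n/25$. From $\ell\ge n$ we get $b\ge\log n$ for large $n$. Therefore
\[
\log|\cG_n|\le4db\le20\sqrt n\,b^{3/2}\le\tfrac{20}{64}\,\ell .
\]

2) Here $1\le b=o(n)$ and $d\le5\sqrt{2\ell}=o(n)$. Thus $db=o(\ell)$, and $d\log n=o(\ell)$ because $\ell\ge n$. Therefore
\[
\log|\cG_n|\le nb/2+1+3db+d\log n\le(1-\varepsilon/2+o(1))\,\ell .\qedhere
\]
\end{proof}

Together, Theorems~\ref{thm:two} and~\ref{thm:lower} give the worst-case cost of two deterministic rounds over classes of size at most $2^\ell$. It is $\Theta((\ell^2/n)^{1/3})$ for the strong problem when $n\le\ell\le\binom n2$, and $(2+o(1))\ell/n$ for the weak problem when $n\ll\ell\ll n^2$. For $\ell=n\log n$, the strong problem has worst-case bandwidth $\Theta(n^{1/3}\log^{2/3}n)$, while the question in~\cite{MPRT} asks for $\cO(\log n)$.

\begin{remark}\label{rem:onesided}
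Run Algorithm~\ref{alg:rand} with the injective signature from the proof of Theorem~\ref{thm:two}(1), or use the trivial algorithm where that proof does. This solves \Strong{} with bandwidths $(10,\lceil2\lambda\rceil+5)$, with no error on members of $\cG_n$ and error at most $2^{-2n/5}$ on other graphs. Conversely, if a two-round algorithm never errs on members, fixing its coins gives a deterministic algorithm for \Weak. So Theorem~\ref{thm:lower}(2) applies to it.
\end{remark}

\section{Revisiting the One Round Case}\label{sec:one}

For hereditary $\cG$, Theorem~1 of~\cite{MPRT} solves \Strong{} in one private-coin round with bandwidth $\cO(\max_{k\le n}\log|\cG_k|/k+\log n)$. We show that the maximum over $k$ cannot be replaced by $\lambda$. Thus the two rounds of Theorem~\ref{thm:main}(1) are needed even for some hereditary classes. The construction is in the spirit of the classes with oscillating growth of Balogh, Bollob\'as and Weinreich~\cite{BBW}.

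\begin{theorem}\label{thm:hered}
For every $\varepsilon\in(0,1/2)$ there are a hereditary class $\cG$ and an infinite set of values of $n$ along which $|\cG_n|=2^{\cO(n\log n)}$, while every one-round public-coin algorithm for \Weak{} with error at most $1/2$ has bandwidth $\Omega(n^{1/2-\varepsilon})$. The implied constants may depend on $\varepsilon$.
\end{theorem}

\begin{proof}
Put $n_0=1$. For $r=1,2,\dots$ we choose a graph $\Gamma_r$ on $[k_r]$ with $n_r$ edges such that
\[
n_r\ge k_r^{2-2\varepsilon}/4\ge k_r>n_{r-1},
\]
and such that every set of $s\le n_{r-1}$ vertices spans at most $s/\varepsilon$ edges. A random graph on $k$ vertices with edge probability $k^{-2\varepsilon}$ has these properties with probability tending to $1$ as $k\to\infty$. Indeed, its number of edges is concentrated around $\binom k2k^{-2\varepsilon}$. Also, for each fixed $s\ge1$, some $s$-set spans more than $s/\varepsilon$ edges with probability at most $k^s2^{s^2}k^{-2s}=o(1)$.

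Let $\cG$ consist of all graphs isomorphic to a subgraph of some $\Gamma_r$, not necessarily induced, together with any number of isolated vertices. This class is hereditary. Let $n=n_r$. A member of $\cG_n$ that comes from $\Gamma_q$ has at most $n$ edges if $q\le r$, and at most $n/\varepsilon$ edges if $q>r$. Hence $|\cG_n|=2^{\cO(n\log n)}$.

On the other hand, $\cG_n$ contains the $2^n$ graphs on $[n]$ whose edge sets are subsets of that of $\Gamma_r$. Given a one-round algorithm of bandwidth $b$, fix its coins so that node~$1$ is right on at least half of these graphs. The nodes outside $[k_r]$ send the same messages on all of them, so at most $k_r(b+1)$ of the bits seen by node~$1$ vary. Thus $k_r(b+1)\ge n-1$. Since $k_r\le(4n)^{1/(2-2\varepsilon)}$ and $1-\frac1{2-2\varepsilon}\ge\frac12-\varepsilon$, we get $b=\Omega(n^{1/2-\varepsilon})$.
\end{proof}

\section{Discussion}

The cardinality of $\cG_n$ determines the cost of reconstruction up to a constant number of bits per link. Two randomized rounds or three deterministic rounds reach this cost, and in general neither number of rounds can be reduced.

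Our signatures are obtained by the probabilistic method, and decoding is by exhaustive search. For which classes can cost $\lambda+\cO(1)$ be reached in a constant number of rounds with polynomial local computation?

The hard classes of Theorem~\ref{thm:lower} are not explicit either. It would be interesting to find a natural class that separates two deterministic rounds from three. Finally, the factor $2$ for deterministic two-round \Weak{} is proved necessary only for $\ell=o(n^2)$. When $\ell$ is close to $\binom n2$, the trivial algorithm does better, and we do not know the optimal leading constant for $\ell=\Theta(n^2)$ in general.

\end{document}
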